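# The Cost of a Flexible Gate in the Random Rule Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the affine gate of the Random Rule Model (Seror, 2026a) can be enriched. Let the log rule weights be polynomials of degree $k$, subject to a fixed and sufficiently large bound. Consider a design in which each pattern of recommendations has a feature density bounded away from zero on the regions where it occurs. The best constant in the root-$N$ estimation rate is at most polynomial in $k$ if the model's rank condition holds, at all weights, in every region. It is $e^{\Theta(k)}$ if the condition holds only after regions are pooled, and infinite otherwise. For the twelve rules and twelve features of the original application, the rank at a fixed feature value never exceeds 7, whereas the condition requires 11. On a bounded feature domain, estimating the attention share to a small fixed accuracy takes exponentially many choices in the worst case, whatever the experiment. An explicit experiment matches this order. The largest degree that $N$ choices can support is therefore of order $\log N$.

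## 1 Introduction

The Random Rule Model of Seror (2026a) decomposes choice frequencies into the contributions of named decision rules. A gate sets the weight of each rule as a function of menu features. The decomposition is justified in two steps. Menus with equal features but different recommendations reveal the weights at those features, provided a rank condition holds. A functional form then links the weights across features. In the application to risky choice, the affine form is rejected for most rules. Because the first step is nonparametric, Seror proposes replacing it with a richer form.

This paper studies how far that proposal can go. We let the log weights be bounded polynomials of degree $k$ and ask how the required sample size depends on $k$. The same analysis shows how far the rank condition can be weakened, and at what cost.

Our first result is that switching at a fixed feature value is unnecessary for identification. It is enough that the patterns of recommendations satisfy the rank condition at all weights when pooled, and that each pattern is observed on some ball of features. The balls may be disjoint. Every polynomial gate is then globally identified, and errors in choice probabilities are amplified by at most $e^{Ck}$.

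Our second result is that this exponential factor is necessary. For designs with piecewise regular densities and a sufficiently large bound on the gate, there are three regimes. The cost of estimation is at most polynomial in $k$ when the rank condition holds in every region of feature space. It is exponential when the condition holds only after pooling, and infinite when it fails even then. Least squares attains both upper bounds.

We then turn to the original specification. Its features include the gaps between the two lotteries' minima, maxima and modes. These gaps determine the recommendations of four rules, and the two attention rules never switch. As a result, the rank at a fixed feature value is at most 7 on any collection of lottery menus, while 11 is required. The estimated attention share of about 0.54 can be raised to about 0.71 by a smooth change of gate that alters no choice probability on any menu.

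For bounded polynomial gates on a bounded feature domain, we show that the minimax error for the attention share, under the best experiment, lies between
$$c\min\{1,e^{ck}/\sqrt N\}\qquad\text{and}\qquad e^{Ck}/\sqrt N .$$
The lower bound covers adaptive experiments. The upper bound comes from perturbing eleven explicit menus, which the domain is assumed to contain. A version of the lower bound, with $k/\log k$ in place of $k$, holds at every affine gate strictly inside the bound.

**Related literature.** The closest work is Seror (2026a), which builds on the rule primitives of Seror (2026b). It proves global identification of the affine gate when feature values are repeated, and gives a local Jacobian criterion when they are not. At a fixed feature value the model is the team Bradley–Terry model of Huang, Lin and Weng (2004). Identification of latent types is also studied by Henry, Kitamura and Salanié (2014) and Kops et al. (2026). Nguyen et al. (2023) derive estimation rates for affine softmax gates with logistic experts. Here the experts are known, and the question is how the rate depends on the complexity of the gate.

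A rule determined by the features resembles a treatment in a sharp regression discontinuity design (Hahn, Todd and van der Klaauw, 2001). Learning its weight away from the threshold requires extrapolation. The exponential cost of extrapolating a polynomial is classical (Hoel and Levine, 1964), and degrees of order $\log N$ appear in Demanet and Townsend (2019). The recent preprint *Extrapolation beyond overlap* studies minimax extrapolation in a treatment-effect setting. Our lower bounds adapt the classical mechanism to weights that are observed only through sums.

The upper bound needs a different argument, because the observed functions are ratios of sums of exponentials of polynomials. Turán (1953) and Nazarov (1994) prove extrapolation inequalities for sums with linear exponents, and Brudnyi (2001) allows polynomial coefficients. Voorhoeve, van der Poorten and Tijdeman (1975) count the zeros of sums with polynomial exponents. We use Wronskians, as in that literature and in the classical proof of Borel's (1897) theorem on exponential identities. What we need, and prove, is a constant that is only singly exponential in the degree when the exponents are bounded on a real interval.

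## 2 Model

### 2.1 Setup

Let $\mathcal F$ be a library of $F\ge2$ rules with a baseline rule $f_0$. The *pattern* of a binary menu $A$ is the pair $\pi(A)=(\mathcal I_L,\mathcal I_R)$ of sets of rules recommending Left and Right. The remaining rules abstain. Both sets are assumed nonempty. For weights $\omega\in\mathbb R^F_{++}$, write $\omega(S)=\sum_{f\in S}\omega_f$ and
$$P_\pi(\omega)=\frac{\omega(\mathcal I_L)}{\omega(\mathcal I_L)+\omega(\mathcal I_R)},\qquad r_\pi(\omega)=\frac{\omega(\mathcal I_L)}{\omega(\mathcal I_R)} .$$

Features $\psi(A)$ lie in a compact box $X\subset\mathbb R^d$ with nonempty interior. A *gate* is a map $u:X\to\mathbb R^F$ with $u_{f_0}=0$. It generates the left-choice probability
$$p_u(A)=P_{\pi(A)}\big(e^{u(\psi(A))}\big).$$
Put $\|u\|=\max_f\sup_X|u_f|$ and fix $B>0$. The class $\mathcal G_k$ consists of gates whose coordinates are polynomials of total degree at most $k$ and that satisfy $\|u\|\le B$. The affine specification is $k=1$.

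Throughout, $c$ and $C$ are positive constants that may change between occurrences. They may depend on the library, domain, design, target and $B$, but never on $k$ or $N$.

### 2.2 The rank condition

For a set $\Pi$ of patterns, let $H_\Pi(\omega)$ be the matrix with rows $\mathbf 1_{\mathcal I_L}-r_\pi(\omega)\mathbf 1_{\mathcal I_R}$, for $\pi\in\Pi$. Its kernel contains $\omega$. A positive vector lies in the kernel exactly when it gives the same probabilities as $\omega$ on $\Pi$.

**Definition 1 (Separation).** The set $\Pi$ is *separating* if $\operatorname{rank}H_\Pi(\omega)=F-1$ for every $\omega\in\mathbb R^F_{++}$.

By Theorem 1 of Seror (2026a), this holds if and only if $(P_\pi(\omega))_{\pi\in\Pi}$ always determines $\omega$ up to scale.

### 2.3 Designs and risk

A *design* is a distribution $\mu$ over menus. We observe $N$ independent menus and one choice from each.

**Definition 2 (Regular design).** A design is *regular* if there are finitely many disjoint nonempty open regions $X_j\subset X$, covering $X$ up to a null set, and sets of patterns $\Pi_j$, with the following property. The pair $(\psi(A),\pi(A))$ has a density that is bounded away from zero on $\bigcup_jX_j\times\Pi_j$ and vanishes elsewhere.

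Define
$$\mathcal R_{N,k}=\inf_{\hat u}\sup_{u\in\mathcal G_k}\mathbb E_u\|\hat u-u\|,\qquad V_k=\sup_{N\ge1}N\mathcal R_{N,k}^2 .$$
Thus $V_k$ is the smallest constant for which $\mathcal R_{N,k}\le\sqrt{V_k/N}$ at every sample size.

## 3 Identification via Pooled Switching

When different patterns occur at different features, the choice probability of each pattern must be extrapolated before the patterns can be compared. The following inequality controls that step.

**Proposition 1 (Extrapolation inequality).** *For every $n\ge2$ and $\ell\in(0,2]$ there is $C=C(n,\ell)$ with the following property. Let $k\ge1$ be an integer, and let $q_1,\dots,q_n$ be real polynomials of degree at most $k$ with $|q_i|\le k$ on $[-1,1]$. For all real $c_1,\dots,c_n$ and every interval $J\subset[-1,1]$ of length $\ell$,*
$$\sup_{[-1,1]}\Big|\sum_ic_ie^{q_i}\Big|\le e^{Ck}\sup_J\Big|\sum_ic_ie^{q_i}\Big| .$$

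*Proof sketch.* On a fixed complex disc the terms can be doubly exponential in $k$, so direct analytic continuation is too costly. We group exponents whose differences have real part $O(k)$ on a large disc. Within a group, the sum is one exponential times a function well approximated by a polynomial of degree $O(k)$. Across groups, a lower bound on the Wronskian limits cancellation. A pigeonhole argument selects a scale at which both estimates apply. Appendix A gives the full proof. ∎

**Theorem 2 (Stable global identification).** *Let $\Pi$ be separating. Suppose that, for each $\pi\in\Pi$, there is a ball $U_\pi\subset X$ such that $(\psi(A),\pi(A))$ has a density bounded away from zero on $U_\pi\times\{\pi\}$. Then, for all $k\ge1$ and all $u,u'\in\mathcal G_k$,*
$$\|u-u'\|\le e^{Ck}\,\|p_u-p_{u'}\|_{L^2(\mu)} .$$

*Proof sketch.* For a fixed pattern, the numerator of $p_u-p_{u'}$ is a sum of at most $F^2$ exponentials of polynomials. Proposition 1 extends its bound from $U_\pi$ to $X$. Separation then applies at each point of $X$. See Appendix B. ∎

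The theorem has no exceptional set of gates. In particular, several rules may have equal or nearly equal log weights.

## 4 Estimation

The next result shows what switching at fixed features contributes when pooled switching already gives identification.

**Theorem 3 (Three regimes).** *Fix a regular design and let $\Pi=\bigcup_j\Pi_j$. For every sufficiently large $B$, the following hold for all $k\ge2$ and $N\ge1$.*

*(i) If every $\Pi_j$ is separating, then $V_k\le k^C$.*

*(ii) If $\Pi$ is separating but some $\Pi_j$ is not, then*
$$ce^{ck}\le V_k\le e^{Ck}.$$
*Moreover, $\mathcal R_{N,k}\ge c\min\{1,e^{ck/\log k}/\sqrt N\}$. If no rule ever abstains, $k/\log k$ can be replaced by $k$.*

*(iii) If $\Pi$ is not separating, then $\mathcal R_{N,k}\ge c$, and so $V_k=\infty$.*

*Both upper bounds are attained by minimizing the mean squared error over $\mathcal G_k$.*

*Proof sketch.* In case (i) the weights can be recovered point by point. In case (ii) we use Theorem 2. For the lower bounds, we move the weights in a direction that one region cannot detect, multiplied by a function that is exponentially small outside that region. See Appendix C. ∎

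## 5 Application: The Attention Share in Risky Choice

### 5.1 Rule library and gate features

The library of Seror (2026a) has twelve rules.

- The extremum rules MMn, MMx, MMa and MAP choose the lottery with the larger minimum, maximum, midrange and mode, respectively. They abstain at ties.
- The attention rules A1 and A2 always choose Left and Right. We take A2 as the baseline.
- The salience, regret and disappointment rules SAL, SAL2, REG, REGmed, DIS and DISmed are recalled in Appendix D.

The twelve features $z(A)$ are the gaps in mean, maximum, minimum, variance, mode, skewness and support size, the two means, the two standard deviations, and the largest absolute outcome. We read each gap as a signed difference, Left minus Right, with the mode defined as for MAP.

### 5.2 The rank at a fixed feature value

**Proposition 4 (Rank ceiling).** *Consider the library and features above.*

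*(i) For any collection of lottery menus with a common value of $z$, the matrix $H$ has rank at most 7 under the model. Its rank is at most 8 if the odds are replaced by arbitrary estimates.*

*(ii) Take any smooth gate, any finite set of menus and any $\varepsilon\in(0,1)$. There is another smooth gate with identical choice probabilities on all lottery menus such that, on the finite set, each extremum rule has its responsibility multiplied by $\varepsilon$ and the attention rules receive the remainder.*

Here the responsibility of an active rule is its share of the total active weight.

*Proof.* (i) Each extremum rule $f$ follows the sign of a linear function $t_f(z)$. For MMa, this is the sum of the minimum and maximum gaps. At fixed $z$, the column of each extremum or attention rule is therefore $\mathbf 1$, $-r$ or $0$, where $r$ is the vector of odds. These six columns have rank at most 2, so $H$ has rank at most 8. They also give four independent kernel vectors supported on six coordinates. Under the model, the strictly positive vector $\omega$ is a fifth.

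(ii) Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to 0 on $(-\infty,0]$, and equal to 1 at every nonzero value of $|t_f|$ in the finite set. For each extremum rule, move weight $(1-\varepsilon)\chi(t_f)\omega_f$ to A1 and weight $(1-\varepsilon)\chi(-t_f)\omega_f$ to A2. Weight only moves between rules on the same side, so both side totals are unchanged at every menu. Finally, divide all weights by the new baseline weight. ∎

Condition (G1) of Seror (2026a) requires rank 11 at a fixed feature value. It therefore cannot hold for this specification on any dataset. That paper checks the condition on clusters of menus and notes that clustering lies outside its formal theory. Proposition 4 shows that there is no exact version of the condition for the clusters to approximate.

The reported responsibilities sum to $0.540$ for the attention rules and $0.171$ for the extremum rules. By part (ii), every attention share from about $0.54$ to about $0.71$ is produced by a smooth gate that is observationally equivalent to the fitted one.

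### 5.3 Sample size and the degree of the gate

Let $s$ be the support-size gap. Let $y\in\mathbb R^9$ collect the features other than $s$, the mean gap and the variance gap. Then $z$ is a polynomial of degree two in $(y,s)$.

Fix a nonempty finite set $\mathcal S$ of integers and a compact box $\mathcal Y$ whose interior contains the $y$-values of the menus in Table 1. A menu is *admissible* if $(y,s)\in\mathcal Y\times\mathcal S$. In this section, $\mathcal G_k$ consists of gates of degree at most $k$ in $z$ that are bounded by $B$ on $z(\mathcal Y\times\mathcal S)$.

Let $\nu$ be a known distribution on admissible menus under which the minimum gap is positive with positive probability. The empirical distribution of the Choices13k menus qualifies once the domain is large enough to contain them. The *attention share* is
$$w(u)=\int\frac{\omega_{\mathrm{A1}}+\omega_{\mathrm{A2}}}{\omega(\mathcal I_L(A))+\omega(\mathcal I_R(A))}\,d\nu(A),\qquad \omega=e^{u(z(A))}.$$
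An *experiment* collects $N$ choices from admissible menus. It may repeat menus and select them adaptively.

**Theorem 5 (Cost of estimating the attention share).** *Fix any $B>0$. The following hold for all $k\ge2$ and $N\ge1$.*

*(i) Every experiment and every estimator satisfy*
$$\sup_{u\in\mathcal G_k}\mathbb E_u|\hat w-w(u)|\ge c\min\{1,e^{ck}/\sqrt N\}.$$

*(ii) Let $u^0$ be any affine gate with $\|u^0\|<B$. There is $u'\in\mathcal G_k$ such that every experiment and every estimator satisfy*
$$\max_{u\in\{u^0,u'\}}\mathbb E_u|\hat w-w(u)|\ge c\min\{1,e^{ck/\log k}/\sqrt N\},$$
*where $c$ may depend on $u^0$.*

*(iii) There is a nonadaptive experiment, independent of $k$, in which almost surely no two menus share their features and a least-squares estimator satisfies*
$$\sup_{u\in\mathcal G_k}\mathbb E_u|\hat w-w(u)|\le e^{Ck}/\sqrt N .$$

*Consequently, uniformly consistent estimation is possible when $k\le c\log N$ and impossible when $k\ge C\log N$.*

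*Proof sketch.* Take a polynomial in the minimum gap that is exponentially small when the gap is nonpositive. Add it to the log weight of A1 in one gate and to that of MMn in another. When the gap is positive, both rules choose Left and the gates predict identically. This gives (i), and a nonlinear transfer gives (ii). For (iii), the patterns in Table 1 are separating, and each persists on a ball of features. See Appendix D. ∎

**Table 1. Eleven menus with separating patterns.** An entry $\sigma$ denotes the payoff $\sigma/10-1/2$. The right lottery always has entries $(20,30,50,100)$. All lotteries have probabilities $(.01,.01,.97,.01)$, except the right lottery in rows 7–10, which has $(.26,.27,.28,.19)$. A dash denotes abstention. Bold marks the first row in which a rule departs from row 1.

| Row | Left lottery | MMn | MMx | MMa | MAP | SAL | SAL2 | REG | REGmed | DIS | DISmed |
|---|---|---|---|---|---|---|---|---|---|---|---|
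| 1 | 19, 25, 49, 120 | R | L | L | R | L | R | – | R | R | R |
| 2 | 19, 35, 49, 120 | R | L | L | R | L | R | – | R | R | **L** |
| 3 | 19, 25, 45, 120 | R | L | L | R | L | R | – | R | **L** | R |
| 4 | 19, 25, 49, 600 | R | L | L | R | L | **L** | – | R | R | R |
| 5 | 21, 25, 49, 120 | **L** | L | L | R | L | R | – | R | L | R |
| 6 | 15, 25, 49, 120 | R | L | L | R | **R** | L | – | R | R | R |
| 7 | 19, 25, 45, 120 | R | L | L | R | L | R | – | **L** | L | R |
| 8 | 15, 25, 45, 102 | R | L | **R** | R | R | L | – | L | R | R |
| 9 | 15, 25, 45, 98 | R | **R** | R | R | R | L | – | L | R | R |
| 10 | 15, 25, 55, 98 | R | R | R | **L** | R | L | – | L | R | R |
| 11 | 110, 120, 130, 140 | L | L | L | L | L | L | **L** | L | L | L |

**Remark 1.** The base of the exponential can be made explicit for a simple target. Suppose the minimum gap $t$ ranges over $[-\tau,\tau]$ on $\mathcal Y$, and $\nu$ is concentrated on a menu with $t=\tau$. In the proof of (i), use the Chebyshev polynomial $g(t)=T_k(1+2t/\tau)/T_k(3)$. It satisfies $|g|\le1$, $g(\tau)=1$, and $|g|\le2(3+2\sqrt2)^{-k}$ for $t\le0$. A small fixed accuracy then requires $N\ge c(17+12\sqrt2)^k$. This lower bound grows by a factor of about 34 per degree.

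## 6 Conclusion

For polynomial gates and regular designs, switching across features is enough for identification. Switching at fixed features is what reduces the cost of flexibility from exponential to polynomial. The twelve-rule specification cannot have enough switching of the second kind, because its features determine the extremum rules. Its gate can be enriched up to degree of order $\log N$, and no further, if the attention share is to remain uniformly estimable.

These results do not show that the reported affine estimates are wrong. They show that those estimates depend on the functional form. Our upper bounds use continuously distributed menus and do not certify the fixed list in Choices13k, although the lower bounds of Theorem 5 apply to it. We do not determine the sharp base of the exponential, or whether the factor $\log k$ in Theorems 3(ii) and 5(ii) can be removed.

# Appendix

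## A Proof of Proposition 1

Write $I=[-1,1]$. Let $\|\cdot\|_I$, $\|\cdot\|_J$ and $\|\cdot\|_R$ be the supremum norms on $I$, on $J$, and on the complex disc $|z|\le R$. In the three lemmas, $D\ge1$, $R\ge2$, and constants depend only on $(n,\ell,R)$.

We use three classical facts. For the first two, see DeVore and Lorentz (1993).

**(F1)** A polynomial $a$ of degree at most $D$ satisfies $\|a^{(l)}\|_{R+1}\le e^{CD}\|a\|_J$ for $0\le l\le n$. This combines Bernstein's growth inequality with Cauchy's estimate.

**(F2)** If $\|f\|_J\le M$ and $\|f^{(n)}\|_J\le M$, then $\|f^{(l)}\|_J\le C\|f\|_J^{1/n}M^{1-1/n}$ for $0\le l<n$. This is the Landau–Kolmogorov inequality on an interval.

**(F3)** For a list $S$ of functions, Wronskians satisfy Jacobi's identity
$$W\big(W(S,f),W(S,g)\big)=W(S)\,W(S,f,g),\qquad W(\varnothing)=1.$$

**Lemma A.1.** *Let $a_1,\dots,a_m$, with $m\le n$, be polynomials of degree at most $D$ with $\|a_i\|_I=1$. There are $x_0\in J$ and $\rho\in[R,R+1]$ such that $e^{-CD}\le|a_i|\le e^{CD}$ on $\Gamma$ for every $i$. Here $\Gamma$ is the union of the circle $|z|=\rho$ and its vertical chord through $x_0$.*

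*Proof.* The upper bound is (F1). Call a zero $\zeta$ near if $|\zeta|\le2(R+1)$, and far otherwise. Factor
$$a_i(z)=\gamma_i\prod_{\text{near}}(z-\zeta)\prod_{\text{far}}(1-z/\zeta).$$
On $|z|\le R+1$, near factors have modulus at most $3(R+1)$ and far factors have modulus in $[1/2,3/2]$. Hence $|\gamma_i|\ge e^{-CD}$.

Pool the near zeros of all the polynomials, and let their number be $M\le nD$. Chebyshev's theorem on monic polynomials gives $x_0\in J$ and $\rho\in[R,R+1]$ with
$$\prod|x_0-\operatorname{Re}\zeta|\ge(\ell/4)^M,\qquad \prod\big|\rho-|\zeta|\big|\ge4^{-M}.$$
The pooled product of near factors is therefore at least $e^{-CD}$ in modulus on $\Gamma$. Since each factor is bounded above by a constant, the same holds for every subproduct. ∎

**Lemma A.2 (Exponents that stay close).** *There is $C_1(R)\ge1$ with the following property. Let $q_1,\dots,q_m$, with $m\le n$, be real polynomials of degree at most $D$ such that $|\operatorname{Re}q_i|\le D$ on $|z|\le R+1$. Then every $E=\sum_ic_ie^{q_i}$ satisfies*
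$$\|E\|_R\le e^{C_1(R)D}\|E\|_J .$$

*Proof.* We may assume that the functions $e^{q_i}$ are linearly independent. Their Wronskians are then nonzero and have the form
$$W_j:=W(e^{q_1},\dots,e^{q_j})=\gamma_jQ_je^{q_1+\dots+q_j},$$
where $\gamma_j\ne0$ is constant, $\deg Q_j\le n^2D$ and $\|Q_j\|_I=1$. Put $Q_0=1$ and $v_j=e^{q_j}Q_j/Q_{j-1}$. Following the Frobenius factorization of a differential operator, define
$$E_1=E/v_1,\qquad E_{j+1}=(v_j/v_{j+1})E_j'\quad(j<m).$$
By (F3) and induction, $E_j$ is a constant multiple of $W(e^{q_1},\dots,e^{q_{j-1}},E)/W_j$. In particular, $E_m$ is constant.

Apply Lemma A.1 to the $Q_j$. On $\Gamma$ we have $e^{-CD}\le|v_j|\le e^{CD}$, and no $E_j$ has a pole there. Integrate $E_j'=(v_{j+1}/v_j)E_{j+1}$ along $\Gamma$ from $x_0$, for $j=m-1,\dots,1$. This gives
$$\sup_\Gamma|E|\le e^{CD}\max_j|E_j(x_0)| .$$

Each $E_j(x_0)$ is a linear combination of the $E^{(l)}(x_0)$ with $l<n$. Its coefficients are fixed polynomials in $Q_i^{\pm1}$, $e^{\pm q_i}$ and the derivatives of $Q_i$ and $q_i$, all evaluated at $x_0$. They are bounded by $e^{CD}$, by Lemma A.1 and (F1). The maximum principle yields
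$$M:=\|E\|_R\le e^{CD}\max_{l<n}\|E^{(l)}\|_J .$$
Cauchy's estimate gives $\|E^{(n)}\|_J\le n!M$. By (F2), $M\le e^{CD}\|E\|_J^{1/n}M^{1-1/n}$, which proves the claim. ∎

Define the pseudometric $d_R(q,\tilde q)=\|\operatorname{Re}(q-\tilde q)\|_R$.

**Lemma A.3 (Exponents that move apart).** *There is $C_2(R)\ge1$ with the following property. Let $a_i,q_i$, for $i\le m\le n$, be real polynomials of degree at most $D$. Suppose that $\|q_i\|_I\le D$, and that $d_R(q_i,q_j)\ge C_2(R)D$ for $i\ne j$. Then*
$$\Big\|\sum_ia_ie^{q_i}\Big\|_J\ge e^{-C_2(R)D}\max_i\|a_i\|_I .$$

*Proof.* Discard zero terms and rescale, so that the sum is $E=\sum_ic_if_i$ with $f_i=a_ie^{q_i}/\|a_i\|_I$ and $\max_ic_i=1$. For a set $S$ of indices, write
$$W((f_i)_{i\in S})=Q_S\exp\Big(\sum_{i\in S}q_i\Big).$$
Then $Q_S$ is a polynomial of degree at most $n^2D$, and $\|Q_S\|_{R+1}\le e^{CD}$ by (F1). None of the constants $C$ in this proof depends on $C_2$.

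**Step 1 (the Wronskians are not too small).** We show by induction on $|S|$ that $\|Q_S\|_J\ge e^{-CD}$, provided $C_2$ is large enough. For $|S|\le1$ this follows from (F1).

Take distinct $i,j\notin S$, and suppose the bound holds for $U=Q_{S\cup\{i\}}$ and $V=Q_{S\cup\{j\}}$. Put $h=q_j-q_i$ and $G=Ve^h/U$. Identity (F3) reads
$$UV\,G'/G=\pm Q_SQ_{S\cup\{i,j\}} .\tag{A.1}$$
By Lemma A.1, both $|U|$ and $|V|$ lie in $[e^{-CD},e^{CD}]$ on some circle of radius $\rho\in[R,R+1]$.

On that circle, the harmonic function $\operatorname{Re}h$ has mean $h(0)\in[-2D,2D]$ and maximum modulus at least $C_2D$. Hence $\log|G|$ oscillates by at least $(C_2-C)D\ge1$ there. At some point of the circle, therefore, $|G'/G|\ge1/(2\pi\rho)$. Equation (A.1) gives $\|Q_{S\cup\{i,j\}}\|_{R+1}\ge e^{-CD}$, and (F1) transfers this bound to $J$. There are at most $n$ levels of induction.

**Step 2 (the sum is not too small).** By Step 1, $|W(f_1,\dots,f_m)|\ge e^{-CD}$ at some point of $J$. Replacing a function $f_i$ that has $c_i=1$ by $E$ leaves this Wronskian unchanged. All derivatives of the $f_i$ of order at most $n$ are bounded by $e^{CD}$ on $I$. Expanding the determinant gives $\max_{l<n}\|E^{(l)}\|_J\ge e^{-CD}$. Then (F2) gives $\|E\|_J\ge e^{-CD}$. Choose $C_2$ larger than this last constant as well. ∎

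*Proof of Proposition 1.*

**Step 1 (choosing a scale).** Let $M=\binom n2$. Define radii backwards by $R_{M+1}=2$ and
$$b_s=C_2(R_{s+1}),\qquad R_s=R_{s+1}+e^{b_s+2}\qquad(s=M,\dots,0).$$
Define thresholds forwards by $T_0=1$ and
$$K_s=\lceil nT_s\,C_1(R_s-1)\rceil+4n,\qquad T_{s+1}=b_sK_s .$$
All these numbers depend only on $(n,\ell)$.

At level $s$, join distinct indices $i,j$ if $d_{R_s}(q_i,q_j)\le T_sk$. The radii decrease and the thresholds increase, so these $M+2$ graphs are nested. Each has at most $M$ edges. Hence the graphs at two consecutive levels $s$ and $s+1$ coincide.

For each connected component $\alpha$ of this graph, choose one of its exponents $q_\alpha$ and write
$$E:=\sum_ic_ie^{q_i}=\sum_\alpha E_\alpha e^{q_\alpha},\qquad E_\alpha=\sum_{i\in\alpha}c_ie^{q_i-q_\alpha}.$$
We may normalize $\max_\alpha\|E_\alpha\|_I=1$, so that $\|E\|_I\le ne^k$.

**Step 2 (within components).** Put $D=K_sk$. For $i\in\alpha$, the triangle inequality gives $d_{R_s}(q_i,q_\alpha)\le nT_sk$. Lemma A.2, with radius $R_s-1$ and parameter $nT_sk$, gives $\|E_\alpha\|_{R_s-1}\le e^D$.

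Let $a_\alpha$ be the Taylor polynomial of $E_\alpha$ at 0 of degree $D$. By Cauchy's estimates,
$$\|E_\alpha-a_\alpha\|_I\le e^D\sum_{j>D}(R_s-1)^{-j}\le e^{-(b_s+1)D}.$$
In particular, $\max_\alpha\|a_\alpha\|_I\ge1/2$.

**Step 3 (across components).** Distinct representatives are not joined at level $s+1$, so their $d_{R_{s+1}}$-distance exceeds $T_{s+1}k=b_sD$. Lemma A.3 gives
$$\|E\|_J\ge\tfrac12e^{-b_sD}-ne^ke^{-(b_s+1)D}\ge\tfrac14e^{-b_sD},$$
where the last step uses $D\ge4nk$. Hence $\|E\|_I\le4n\,e^{(1+T_{M+1})k}\|E\|_J$. ∎

## B Proof of Theorem 2

For every $x\in X$, define $\Delta_\pi(x)=P_\pi(e^{u(x)})-P_\pi(e^{u'(x)})$.

**Step 1 (pointwise inversion).** Put $\omega=e^{u(x)}$ and $\omega'=e^{u'(x)}$. The kernel of $H_\Pi(\omega)$ is spanned by $\omega$. The matrix is therefore injective on $\{v:v_{f_0}=0\}$, uniformly over the compact set of permitted weights. The vector $\omega'-\omega$ lies in this subspace. Its image has entries $(r_\pi(\omega')-r_\pi(\omega))\,\omega'(\mathcal I_R)$. All probabilities are bounded away from 0 and 1, so
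$$|u(x)-u'(x)|\le C\max_{\pi\in\Pi}|\Delta_\pi(x)| .\tag{B.1}$$

**Step 2 (extrapolation).** Up to a denominator between $c$ and $C$, the function $\Delta_\pi$ equals
$$\sum_{f\in\mathcal I_L,\ g\in\mathcal I_R}\big(e^{u_f+u'_g}-e^{u'_f+u_g}\big).$$
The exponents have degree at most $k$ and are bounded by $2B$ on $X$.

Let $U'_\pi$ be the closed ball concentric with $U_\pi$ and of half its radius. The segment from any $x\in X\setminus U'_\pi$ to the center lies in $X$, and at least a fixed fraction of it lies in $U'_\pi$. Apply Proposition 1 on this segment, with $k+\lceil2B\rceil$ in place of $k$. We obtain
$$\sup_X|\Delta_\pi|\le e^{Ck}\sup_{U'_\pi}|\Delta_\pi| .$$

**Step 3 (passing to $L^2$).** Let $\delta=\|u-u'\|$. By Steps 1 and 2, $|\Delta_\pi(x)|\ge e^{-Ck}\delta$ for some $\pi$ and some $x\in U'_\pi$. Markov's inequality on a box gives $|\nabla u|\le Ck^2$ and $|\nabla(u-u')|\le Ck^2\delta$. The chain rule then gives $|\nabla\Delta_\pi|\le Ck^2\delta$.

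Thus $|\Delta_\pi|$ retains half of its value at $x$ on a ball inside $U_\pi$ of radius at least $e^{-Ck}$. Integrating over this ball proves the theorem. ∎

## C Proof of Theorem 3

**Lemma C.1 (Least squares).** *Let $k\ge2$. Suppose $\|u-u'\|\le M\|p_u-p_{u'}\|_{L^2(\mu)}$ on $\mathcal G_k$. Then the least-squares estimator over $\mathcal G_k$ satisfies $\sup_u\mathbb E_u\|\hat u-u\|\le M^2k^C/\sqrt N$.*

*Proof.* Parameterize gates by their tensor Chebyshev coefficients $\theta$. The parameter set is convex and compact, of dimension $K\le F(k+1)^d$, and $|\theta-\theta'|_\infty\le2^d\|u-u'\|$.

Let $L_N$ and $L$ be the empirical and population mean squared errors. Put $Z=\sup_\theta|\nabla(L_N-L)(\theta)|_1$. All first and second partial derivatives of the loss are bounded by a constant. Each first derivative therefore ranges over a bounded class with uniform covering numbers at most $(CK/\varepsilon)^K$. Dudley's entropy bound (van der Vaart and Wellner, 1996, Section 2.14) gives $\mathbb EZ\le CK^2/\sqrt N$.

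Since $L_N(\hat\theta)\le L_N(\theta)$ at the true parameter $\theta$,
$$M^{-2}\|\hat u-u\|^2\le\|p_{\hat u}-p_u\|^2_{L^2(\mu)}=L(\hat\theta)-L(\theta)\le2^dZ\|\hat u-u\| .$$
Divide by $\|\hat u-u\|$ and take expectations. ∎

**Lemma C.2 (Two gates).** *Suppose two gates bounded by $B$ have choice probabilities within $\varepsilon$ of each other on every available menu. Suppose the target differs between them by $D$ in norm. In any experiment with $N$ choices, every estimator has expected error at least $(D/4)e^{-CN\varepsilon^2}$ at one of the two gates.*

*Proof.* Conditionally on the past and the menu, each choice contributes at most $C\varepsilon^2$ to the Kullback–Leibler divergence. The selection of menus contributes nothing. The two expected errors sum to at least $D\int\min(dP,dP')\ge(D/2)e^{-\mathrm{KL}(P,P')}$, by Lemma 2.6 of Tsybakov (2009). ∎

We mostly use the following consequence. Suppose that for every $\eta\in(0,\eta_0]$ there is a pair with $D\ge c\eta$ and $\varepsilon\le C\eta\delta$. Taking $\eta=\eta_0\min\{1,(\delta\sqrt N)^{-1}\}$ gives the lower bound
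$$c\min\{1,\delta^{-1}/\sqrt N\}.\tag{C.1}$$

**Lemma C.3 (Cutoffs).** *Fix $0<t_0\le T$, and let $k\ge2$.*

*(a) There is a polynomial $g:[-T,T]\to[0,1]$ of degree at most $k/2$ with $g\le e^{-ck}$ for $t\le0$ and $g\ge c$ for $t\ge t_0$.*

*(b) There is a function $\varphi:[-T,T]\to[0,1]$ with $\varphi\le e^{-k}$ for $t\le0$ and $\varphi\ge1/e$ for $t\ge t_0$, which has the following property. For $|b|\le e^{-2T}/2$, the function $\log(1+b\varphi(t)e^a)$ is within $C|b|e^{-ck/\log k}$, on $[-T,T]^2$, of a polynomial of degree at most $k/3$ in each of $t$ and $a$.*

*Proof.* (a) Let $m=\lfloor k/2\rfloor$ and
$$g(t)=\Pr\Big\{\operatorname{Bin}\Big(m,\frac{T+t}{2T}\Big)\ge m\,\frac{T+t_0/2}{2T}\Big\}.$$
Both bounds follow from Hoeffding's inequality.

(b) Let $\lambda=(\log k)/t_0$ and $\varphi(t)=\exp(-e^{-\lambda(t-t_0)})$. The bounds on the real line are immediate. On the strip $|\operatorname{Im}t|\le\pi/(2\lambda)$ we have $|\varphi|\le1$. The logarithm is therefore holomorphic and bounded by $C|b|$ when $t$ lies in this strip and $|a|\le2T$.

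These two domains contain the Bernstein ellipses of $[-T,T]$ with parameters $1+c/\log k$ and $2$. The Chebyshev coefficient of order $(i,j)$ is thus at most $C|b|(1+c/\log k)^{-i}2^{-j}$ in modulus. Truncate the series at $i,j\le k/3$. ∎

*Proof of Theorem 3.*

**Upper bounds.** In case (i), apply (B.1) on each $X_j$ with $\Pi_j$, and integrate. This gives $\|u-u'\|_{L^2(X)}\le C\|p_u-p_{u'}\|_{L^2(\mu)}$. Nikolskii's inequality for polynomials on a box gives $\|u-u'\|\le Ck^d\|u-u'\|_{L^2(X)}$. Lemma C.1 therefore applies with $M=Ck^d$. In case (ii), it applies with $M=e^{Ck}$ by Theorem 2.

**Lower bound on $V_k$.** Suppose $\Pi_j$ is not separating. There are $\omega>0$ with $\omega_{f_0}=1$ and $v\ne0$ with $v_{f_0}=0$ such that $H_{\Pi_j}(\omega)v=0$. Take $B>\|\log\omega\|$.

Choose a ball in $X_j$ with center $x_0$ and radius $\rho$. Put $t(x)=\rho^2-|x-x_0|^2$ and $t_0=\rho^2$, and let $T$ bound $|t|$ on $X$.

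For small $\eta$, the weights $\omega+\eta g(t)v$ give the same probabilities as $\omega$ on the ball. Elsewhere they give probabilities within $C\eta e^{-ck}$. The polynomial gate
$$u'_f=\log\omega_f+\eta g(t)v_f/\omega_f$$
lies in $\mathcal G_k$ and is within $C\eta^2$ of their logarithm.

Take $\eta=\eta_0e^{-ck}$, with the same $c$ and a small constant $\eta_0$. The pair $(\log\omega,u')$ then has $\varepsilon\le C\eta^2$ and $D\ge c\eta$. At $N=\lceil\eta^{-4}\rceil$, Lemma C.2 gives $\mathcal R_{N,k}\ge c\eta$. Hence $V_k\ge c\eta^{-2}\ge ce^{ck}$.

**Lower bound at every $N$.** Use the weights $\omega+\eta\varphi(t)v$ instead. Approximate their logarithms by Lemma C.3(b), with $a=0$ and $b=\eta v_f/\omega_f$. For small $\eta$ the resulting gate lies in $\mathcal G_k$. Paired with $\log\omega$, it has $\varepsilon\le C\eta e^{-ck/\log k}$, and it has $D\ge c\eta$ once $k$ exceeds a constant. Now apply (C.1). For the finitely many remaining $k$, the claim reduces to $c/\sqrt N$, which follows by adding $\eta$ to one non-baseline log weight.

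**No abstention.** Subtract a multiple of $\omega$ from $v$ so that $\sum_fv_f=0$. The result is nonzero and remains in the kernel. For $\pi\in\Pi_j$ we have both $v(\mathcal I_L)=r_\pi v(\mathcal I_R)$ and $v(\mathcal I_L)+v(\mathcal I_R)=0$. Both sums therefore vanish.

Give weight 1 to the rules with $v_f=0$. For the others, compare the two systems of weights
$$|v_f|\,e^{\eta g(t)\mathbf 1\{v_f>0\}}\qquad\text{and}\qquad|v_f|\,e^{\eta g(t)\mathbf 1\{v_f<0\}} .$$
They differ by $(e^{\eta g(t)}-1)v$, so they predict identically on $X_j$. After division by the baseline weight, both define gates in $\mathcal G_k$ when $\eta\le1$ and $B$ is large enough. They have $D\ge c\eta$ and $\varepsilon\le C\eta e^{-ck}$. Apply (C.1).

**Case (iii).** Choose $\omega$ and $v$ as at the start of the lower bound, now for the pooled set $\Pi$. For a small fixed $\eta$, the constant gates $\log\omega$ and $\log(\omega+\eta v)$ are distinct and observationally equivalent. ∎

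## D Proof of Theorem 5

Let $t$ be the minimum gap. Choose $t_0>0$ with $\nu(t\ge t_0)>0$. Let $T\ge2B$ bound $|t|$ on $\mathcal Y$.

**Part (i).** Take $g$ from Lemma C.3(a) and $0<\eta\le\min\{1,B\}$. Define $u_{\mathrm{A1}}=\eta g(t)$ and $u'_{\mathrm{MMn}}=\eta g(t)$, and set all other coordinates of $u$ and $u'$ to zero.

When $t>0$, both rules choose Left, so $p_u=p_{u'}$. When $t\le0$, we have $|p_u-p_{u'}|\le C\eta e^{-ck}$.

At every menu, the attention rules have weakly greater responsibility under $u$. When $t\ge t_0$, the difference is $e^{\eta g(t)}-1$ divided by the total active weight, which is at least $c\eta$. Thus $w(u)-w(u')\ge c\eta$, and (C.1) applies.

**Part (ii).** Starting from $u^0$, move the fraction $\eta\varphi(t)$ of the weight of MMn to A1. Choice probabilities are unchanged when $t>0$ and change by at most $C\eta e^{-k}$ otherwise. Attention responsibility weakly increases at every menu, and it increases by at least $c\eta$ when $t\ge t_0$.

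The two log weights change by
$$\log(1-\eta\varphi(t))\qquad\text{and}\qquad\log(1+\eta\varphi(t)e^{a}),\qquad a=u^0_{\mathrm{MMn}}-u^0_{\mathrm{A1}} .$$
Here $a$ is affine in $z$ and $|a|\le2B$. Replace both changes by their approximations from Lemma C.3(b). For small $\eta$ this gives $u'\in\mathcal G_k$ with $|p_{u'}-p_{u^0}|\le C\eta e^{-ck/\log k}$. Once $k$ exceeds a constant, it also gives $w(u')-w(u^0)\ge c\eta$. Apply (C.1). For the remaining $k$, add the constant $\eta$ to $u^0_{\mathrm{A1}}$ instead.

**Part (iii).**

**Step 1 (the entries of Table 1).** The extremum columns are immediate, since the third outcome is the unique mode of each lottery.

The salience and disappointment rules use the contrast $|x-x'|/(|x|+|x'|+1)$. For the payoffs in the table, it equals $|\sigma-\sigma'|/(\sigma+\sigma')$. Contrasts are therefore ordered by the ratio of the larger entry to the smaller.

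SAL and SAL2 consider the four pairings of an extreme left outcome with an extreme right outcome. They follow the pairings with the largest and second-largest contrast. The two largest ratios, and the sides they favor, are as follows.

| Rows | Largest | Second largest |
|---|---|---|
| 1, 2, 3, 7 | 120/20, L | 100/19, R |
| 4 | 600/20, L | 600/100, L |
| 5 | 120/20, L | 100/21, R |
| 6 | 100/15, R | 120/20, L |
| 8 | 100/15, R | 102/20, L |
| 9, 10 | 100/15, R | 98/20, L |
| 11 | 140/20, L | 110/20, L |

DIS and DISmed choose the lottery with the smaller largest, respectively second-largest, contrast between its mode and a lower outcome. Thus DIS chooses Left exactly when the ratio of the third to the first left entry is below $50/20$. DISmed chooses Left exactly when the ratio of the third to the second is below $50/30$.

For the regret rules, let $\xi_1,\xi_2$ be independent payoffs of the two lotteries. The regrets of Left and Right are $[\xi_2-\xi_1]_+$ and $[\xi_1-\xi_2]_+$.

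REGmed chooses the lower median regret. It therefore chooses any side that pays strictly more with probability above $1/2$. Right does so with probability at least $.97^2$ in rows 1–6. Left does so with probability at least $.98\times.53>1/2$ in rows 7–10, and with certainty in row 11.

REG chooses a side only if its regret is strictly smaller in the sense of first-order stochastic dominance. Comparing the probabilities of positive regret, the mean regrets and the maximal regrets gives three necessary conditions. That side must win at least as often, have at least as large a mean, and have at least as large a midrange.

In rows 1–6 and 8–10, the first and third criteria strictly disagree. In row 7, the midrange favors Left, while the mean entries are $45.29$ and $46.3$. Hence REG abstains in rows 1–10. In row 11, every left payoff exceeds every right payoff, so REG chooses Left.

**Step 2 (separation).** Rows 1–10 have the same eleven active rules. Normalize their weights to sum to one. For $j=2,\dots,10$, the difference between the probabilities in rows $j$ and 1 equals plus or minus the weight of the bold rule, plus a known combination of weights recovered from earlier rows. This recovers nine weights.

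Row 1 then gives the weight of A1, the normalization gives that of A2, and the odds in row 11 give that of REG. The eleven patterns are therefore separating.

**Step 3 (each pattern covers a ball of features).** Fix a row and $s\in\mathcal S$. Add $|s|$ outcomes of very small probability, strictly between the mode and the maximum of the appropriate lottery, so that the support-size gap is $s$. Step 1 used only strict inequalities. The pattern therefore survives this change, as well as all sufficiently small changes in outcomes and probabilities.

Near the resulting menu, the map from outcomes and probabilities to $y$ is a submersion. To see this, note that the minimum, maximum and mode gaps and the largest absolute outcome are locally four independent linear functions of the outcomes alone. At fixed outcomes, the probabilities move the first three moments of each lottery freely, because each lottery has at least four distinct outcomes and Vandermonde matrices are invertible. They therefore move the two means, the two standard deviations and the skewness gap freely.

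The map thus has a smooth right inverse on a ball inside $\mathcal Y$. All menus in its image have the given pattern and support-size gap $s$.

**Step 4 (the experiment).** Allocate $\lfloor N/|\mathcal S|\rfloor$ choices to each $s$. For each choice, draw a row uniformly, draw $y$ uniformly from its ball, and present the corresponding menu. Almost surely no two menus share their features.

At fixed $s$, a gate in $\mathcal G_k$ has degree at most $2k$ in $y$ and is bounded by $B$ on $\mathcal Y$. Estimate it by least squares over that class. Theorem 2 and Lemma C.1 bound the expected uniform error by $e^{Ck}/\sqrt N$. The set $\mathcal S$ is finite and $w$ is Lipschitz in the uniform norm, so the plug-in estimator satisfies the same bound. For $N<|\mathcal S|$ the bound is trivial after enlarging $C$. ∎
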